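# Path-Solver: Exponentially Convergent Diffusion ODE Solver for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion ODE solvers approximate a fixed map from initial noise to a sample. The convergence theorem of DPM-Solver-v3 bounds their error after $M$ steps by $O(M^{-(n+1)})$. It assumes smoothness and accurate starting values, and its proof gives a constant exponential in the Lipschitz constant of the model. For the denoiser of an arbitrary data distribution, we remove these assumptions and make the rate exponential, with polynomial constants. We propose *Path-Solver*, which computes the ODE solution of a random seed to accuracy $\varepsilon$, with probability $0.99$, using
$$\tilde O\big(D+\sqrt D\,\log(1/\varepsilon)\big)$$
function evaluations (NFE). Up to a constant, $D$ is at most the ambient dimension and at most the intrinsic dimension. The notation hides powers of $\log D$ and of the log-SNR range, but no dependence on $\varepsilon$. The main step shows that a typical trajectory splits into $\tilde O(\sqrt D)$ intervals on which the ODE is holomorphic in a norm adapted to the posterior.

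## 1 Introduction

Diffusion probabilistic models (DPMs) [2, 3] can generate data by integrating an ODE, and each integration step calls a large network. Exponential integrators [1, 4, 5, 6] reduce the number of calls. Their standard guarantee is *pathwise*: it compares the output with the exact solution from the same seed. This is the relevant notion when a seed serves as a latent code, and it is the error that Zheng et al. [1] measure on Stable Diffusion.

These guarantees say little in high dimension. The Lipschitz constant of a denoiser can be very large, and it enters the error exponentially. Recent theory obtains polynomial bounds for the *law* of the output [7, 8, 9, 11], and $\tilde O(\sqrt d)$ evaluations now suffice for that task in dimension $d$ [12, 13]. The fastest of these samplers inject fresh noise and do not compute the ODE solution of a seed.

In this work, we strengthen the global convergence theorem of [1] in its own metric. We first rewrite the exact solution as an exponential tilt of the current posterior. We then show that the tilt has exponential moments wherever the posterior has recently changed slowly. This yields $\tilde O(\sqrt D)$ intervals of analyticity, independently of the target accuracy. On each interval, one evaluation gains a constant number of correct digits. A typical trajectory loses at most $\tilde O(\sqrt D)$ digits to error growth, and multiplying the two counts gives the nearly linear term.

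## 2 Background

### 2.1 Diffusion Probabilistic Models

Let $a\sim q$ be the data, where $q$ is any probability measure on $\mathbb R^d$. The noisy data are $x=\alpha a+\sigma z$ with $z\sim\mathcal N(0,I)$. Put
$$\lambda=\log(\alpha/\sigma),\qquad \tau=e^\lambda,\qquad b=\tau a,\qquad y=x/\sigma=b+z.$$
Let $p_\lambda$ be the law of $y$, and let $\pi(\mathrm da)\propto e^{-|y-b|^2/2}q(\mathrm da)$ be the posterior. The data predictor is $X(\tau,y)=\mathbb E_\pi a$, and one NFE is one evaluation of $X$. The diffusion ODE is
$$\frac{\mathrm dy}{\mathrm d\tau}=X(\tau,y),\qquad\text{equivalently}\qquad \frac{\mathrm dy}{\mathrm d\lambda}=m:=\mathbb E_\pi b. \tag{1}$$
Its flow has marginals $p_\lambda$. We solve it on $[\lambda_0,\lambda_1]$, where $T=\lambda_1-\lambda_0\ge1$.

Write $U=b-m$ and $\Sigma=\mathbb E_\pi UU^\top=\nabla_y m$. We call $D\ge2$ an *effective dimension* if
$$\mathbb E\exp\big((|U|^2+|\langle z,U\rangle|)/D\big)\le2\qquad\text{for all }\lambda\le\lambda_1. \tag{2}$$
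Every distribution has one.

**Lemma 2.1** (Effective dimension, proof in Appendix B.1). *Let $N(r)$ be the number of balls of radius $r$ needed to cover the support of $q$. For an absolute constant $C$, Eq. (2) holds with*
$$D=C\min\Big\{d,\ \inf_{r>0}\big(\log(2N(r))+r^2e^{2\lambda_1}\big)\Big\}.$$

Up to constants, this is the intrinsic dimension used in [11, 12].

### 2.2 Convergence of Exponential Integrators

Exponential integrators interpolate a predictor at earlier points and integrate the interpolant exactly. Theorem 3.3 of [1] gives global error $O(h^{n+1})$ for the predictor of order $n+1$ with step size $h$. It requires a smooth Lipschitz model and starting values of the same accuracy, and it treats $n$ as fixed.

For data in a ball of radius $R$, the norm of $\Sigma$ can reach $R^2e^{2\lambda}$. The resulting Grönwall factor is $\exp(R^2e^{2\lambda_1}/2)$, as in the flow estimates of [21]. At any fixed order, this bound asks for exponentially many steps.

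## 3 Method

### 3.1 Analytic Formulation of Exact Solutions

Fix a base point $(\lambda,y)$ with posterior $\pi$, and define
$$\xi=\langle y-b,U\rangle+\operatorname{tr}\Sigma,\qquad \Theta^2=\|\Sigma\|_F^2+\mathbb E_\pi\xi^2 .$$
Along Eq. (1), $\xi$ is the $\lambda$-derivative of the log posterior density. Thus $\Theta$ controls both the Jacobian and the speed of the posterior.

Write the state at time $(1+s)\tau$ as $y+sm+v$. Expanding the Gaussian likelihood and cancelling terms that do not depend on $a$ turns Eq. (1) into
$$\frac{\mathrm dv}{\mathrm ds}=f(s,v):=\frac{\mathbb E_\pi[Ue^{\Psi}]}{\mathbb E_\pi e^{\Psi}},\qquad \Psi=s\xi-\frac{s^2}{2}|U|^2+(1+s)U^\top v. \tag{3}$$
The velocity $f$ is a weighted average of $U$. We therefore control the last term of $\Psi$ by
$$\omega(b)=\mathbb E_{b'\sim\pi}|\langle b-m,b'-m\rangle| .$$

For $0<H\le D^{-1/2}$, call $y$ *$H$-calm at $\lambda$* if the trajectory through $(\lambda,y)$ satisfies
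$$\Theta_\lambda\le \frac1H,\qquad \int_{\lambda-H}^{\lambda}\Theta_u\,\mathrm du\le\frac14 .$$
Set $W=H|\xi|+H\omega+|U|^2/D$.

**Theorem 3.1** (Concentration at calm points, proof in Appendix B.2). *For $\lambda\le\lambda_1$ and an absolute constant $C$,*
$$\mathbb E_{y\sim p_\lambda}\big[\mathbf 1\{y\text{ is }H\text{-calm}\}\ \mathbb E_\pi e^{W/3000}\big]\le CD.$$

Calmness involves only low moments, yet the conclusion controls posterior components of arbitrarily small weight. We need this because the solver works at exponentially small tolerances.

Let $\|\cdot\|_\pi$ be the norm on $\mathbb C^d$ given by the gauge of
$$\mathcal K=\{\mathbb E_\pi[U\chi]+e:\ \chi\text{ complex-valued},\ |\chi|\le1,\ |e|\le D^{-1/2}\}.$$

**Theorem 3.2** (Analytic continuation, proof in Appendix B.3). *Suppose $\mathbb E_\pi e^{W/3000}\le e^L$, where $e^L\ge CD$ for a large absolute constant $C$. Put $\rho=10^{-6}H/L$. Then $f$ is holomorphic and $\|f\|_\pi\le3$ on $\{|s|<\rho,\ \|v\|_\pi<\rho\}$. Moreover,*
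$$D^{-1/2}\|v\|_\pi\le|v|\le60\sqrt{DL}\,\|v\|_\pi . \tag{4}$$

The solver never needs to know this norm.

### 3.2 Developing High-Order Solver

#### 3.2.1 Local Approximation

A *standard problem* is $u'=g(t,u)$ with $u(0)=0$, where $g$ is real for real arguments and, for some norm on $\mathbb C^d$, is holomorphic and bounded by $1$ on $\{|t|<1,\ \|u\|<4\}$. A polynomial $P$ is *$n$-accurate* if $P(0)=0$ and
$$\sup_{|t|\le1/3}\|P'(t)\|\le3,\qquad \sup_{0\le t\le1/8}\|P'(t)-g(t,P(t))\|\le3\cdot4^{-n}. \tag{5}$$

We use the interpolate-and-integrate update of [1] with increasing order, on the nodes
$$t_0=0,\qquad t_j=8^{-2^{n-j}}\quad(1\le j\le n).$$
Start from $\hat u_0=0$. For $j=1,\dots,n$, let $\Pi_j$ interpolate the values $g(t_i,\hat u_i)$ for $i<j$, and set $\hat u_j=\int_0^{t_j}\Pi_j$. Return $P(t)=\int_0^t\Pi_n$.

**Theorem 3.3** (Local accuracy, proof in Appendix B.4.1). *For every standard problem, these $n$ evaluations produce an $n$-accurate polynomial.*

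This step also applies to a network that is real analytic near its own exact trajectory. By compactness, some fixed number $N$ of intervals rescale to standard problems. Grönwall's inequality then gives error $O(4^{-M/N})$ with $M=Nn$ evaluations, with constants depending on the network. For denoisers, we now control all the constants.

#### 3.2.2 Global Solver

Fix $\varepsilon,\beta\in(0,1)$. Let $C_1=2\cdot10^8$, let $C_0$ be a sufficiently large absolute constant, and set
$$B=\sqrt{D/\beta},\qquad L=\lceil C_0\log(TD/\beta)\rceil,\qquad V=L\sqrt D,$$
$$n=\lceil80(TB+L+\log(1/\varepsilon))\rceil,\qquad N_0=\lceil C_1LTB\rceil,\qquad J=\lceil\log_2(1200N_0)\rceil .$$

**Path-Solver.** Divide $[\lambda_0,\lambda_1]$ into $N_0$ equal cells of depth $0$. Repeatedly process the leftmost remaining cell. Denote its $\lambda$-length by $h$ and its endpoints in $\tau$ by $\tau_\pm$.

1. From the current state, apply the local approximation to Eq. (1) in the variable $t=(\tau-\tau_-)/(8(\tau_+-\tau_-))$. This gives a polynomial $Y(\tau)$.
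2. Write $\tau_-Y'(\tau)=\sum_jc_jt^j$, and check that $\sum_{j\ge1}4^{-j}|c_j|\le V$.
3. Divide the cell into $\lceil100+10^4hV^2\rceil$ pieces of equal $\lambda$-length. In each piece, draw $L$ independent points uniformly in $\tau$. At each point, check that the defect $\mathcal R=\tau\,(Y'-X(\tau,Y))$ has norm at most $2^{-n}$.
4. If all checks pass, remove the cell and move to $Y(\tau_+)$. Otherwise, bisect the cell in $\lambda$.

The solver aborts if the depth exceeds $J$ or the budget in Eq. (6) is exhausted.

**Theorem 3.4** (Global exponential convergence, proof in Appendix B.4.2). *Let $q$ be any distribution, let $D$ be an effective dimension, and let $y_{\lambda_0}\sim p_{\lambda_0}$. For an absolute constant $C$, Path-Solver uses at most*
$$M=C\Big(\frac{LT^2D}{\beta}+L^4TD+LT\sqrt{\frac D\beta}\,\log\frac1\varepsilon\Big) \tag{6}$$
*evaluations. With probability at least $1-\beta$ over the seed and the test points, its output $\hat y$ and the exact solution from the same seed satisfy*
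$$|\hat y-y_{\lambda_1}|\le\varepsilon,\qquad\text{that is,}\qquad|\hat x-x_{\lambda_1}|\le\sigma_{\lambda_1}\varepsilon .$$

For fixed $\beta$ and $M$ above a threshold $\tilde O(T^2D)$, the error is therefore at most $\exp(-cM/(LT\sqrt D))$. Starting from $\mathcal N(0,I)$ adds at most $\mathrm{TV}(p_{\lambda_0},\mathcal N(0,I))\le\frac12e^{\lambda_0}\mathbb E|a|$ to the failure probability.

### 3.3 Inexact Evaluations

The nodes of Theorem 3.3 are so close together that the method needs extremely precise evaluations. A different local step reduces the requirement to $O(n)$ digits.

**Theorem 3.5** (Inexact evaluations, proof in Appendix B.5). *There is an absolute constant $C_2$ with the following property. Suppose every returned value of $m$, equivalently of the noise prediction $y-m$, has error at most $2^{-C_2n}$. With the local step of Appendix B.5, Theorem 3.4 holds with $M$ multiplied by $O(\log n)$.*

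### 3.4 Comparison with Existing Methods

Compared with [1, Theorem 3.3], Theorem 3.4 has an exponential rate and explicit polynomial constants. It needs no smoothness, Lipschitz, moment or starting-value assumption. In exchange, it concerns the denoiser of a distribution and holds for most seeds. Appendix A compares it with later results.

## 4 Conclusion

For every data distribution, the noise-to-sample map of the diffusion ODE can be computed on most seeds with $\tilde O(D+\sqrt D\log(1/\varepsilon))$ evaluations.

**Limitations and broader impact.** The result is theoretical, and its absolute constants are far too large for few-step generation. Theorem 3.5 covers finite-precision evaluations but not realistic training error. The cost is polynomial in $1/\beta$. We prove no matching lower bound, and we do not know whether the additive term $D$ is necessary. We expect no immediate effect on deployed generators.

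## References

1. K. Zheng, C. Lu, J. Chen, J. Zhu. DPM-Solver-v3: Improved diffusion ODE solver with empirical model statistics. NeurIPS 2023.
2. J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS 2020.
3. Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.
4. C. Lu et al. DPM-Solver, NeurIPS 2022; DPM-Solver++, arXiv:2211.01095.
5. Q. Zhang, Y. Chen. Fast sampling of diffusion models with exponential integrator. ICLR 2023.
6. W. Zhao et al. UniPC: A unified predictor-corrector framework for fast sampling of diffusion models. NeurIPS 2023.
7. D. Z. Huang, J. Huang, Z. Lin. Fast convergence for high-order ODE solvers in diffusion probabilistic models. Preprint, 2025.
8. G. Li, Y. Zhou, Y. Wei, Y. Chen. Faster diffusion models via higher-order approximation. arXiv:2506.24042.
9. K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
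10. Y. T. Lee, Z. Song, S. Vempala. Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities. arXiv:1812.06243.
11. F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
12. F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494.
13. S. Wang, X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.
14. Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.
15. J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR 2024.
16. R. Ramer. On nonlinear transformations of Gaussian measures. J. Funct. Anal., 1974.
17. L. F. Shampine, W. Zhang. Rate of convergence of multistep codes started by variation of order and stepsize. SIAM J. Numer. Anal., 1990.
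18. W. H. Enright. A new error-control for initial value solvers. Appl. Math. Comput., 1989.
19. R. P. Brent, H. T. Kung. Fast algorithms for manipulating formal power series. J. ACM, 1978.
20. J. van der Hoeven. Relax, but don't be too lazy. J. Symbolic Comput., 2002.
21. D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. GAFA Seminar Notes, 2023.

## A Related Work

### A.1 Convergence Guarantees for DPMs

| Work | Guarantee | Data or model | NFE |
|---|---|---|---|
| [1, 4, 6], order $K$ | pathwise | smooth, Lipschitz | $e^{O(\mathrm{Lip}\cdot T)}\varepsilon^{-1/K}$ |
| [8], order $K$ | in law | bounded support | $d^{1+2/K}\varepsilon^{-1/K}\operatorname{polylog}(d/\varepsilon)$ |
| [9] | in law | radius $R$, noise $\sigma$ | $\tilde O((R/\sigma)^2)\operatorname{polylog}(1/\varepsilon)$ |
| [11] | in law | second moment | $D\log^3(d/\varepsilon)$ |
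| [12] | in law | second moment | $\sqrt D\log^6(d/\varepsilon)$ |
| Theorem 3.4, fixed $\beta$ | pathwise | arbitrary data | $\tilde O(D+\sqrt D\log(1/\varepsilon))$ |

The closest ODE solver is that of Gatmiry et al. [9], who follow the flow with the collocation method of [10]. In their setting, $D=O(1+(R/\sigma)^2)$. Our bound depends only polylogarithmically on $R/\sigma$ when $d$ is fixed.

The samplers of [12, 13] match the lower bound of [14] up to logarithms and tolerate much larger score errors than ours. We do not improve their guarantees in law. Their task allows polynomially small local errors. Our pathwise argument needs local errors of size $e^{-\Omega(\sqrt D)}$, where each extra logarithm of the accuracy would cost a factor $\sqrt D$.

### A.2 Origins of the Techniques

From [12, 13] we take the idea of using short steps only where the posterior covariance is large, and of counting those steps by Cauchy–Schwarz and the covariance identity used in [15]. Both works also use local analyticity. Our additions are the Lipschitz property of the calm set, the exponential moments in Theorem 3.1, and the adapted norm in Theorem 3.2.

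Lemma B.3 is a form of the Gaussian change-of-variables formula [16]. Raising the order from tiny initial steps is classical [17], as are limiting Runge–Kutta formulas with coalescing nodes and defect control [18]. Appendix B.5 adapts Newton iteration and relaxed multiplication of power series [19, 20].

## B Proofs

### B.1 Preliminaries

Throughout, $C$ denotes an absolute constant, and $|\cdot|$ is the Euclidean or Hermitian norm. Locally uniformly in $\lambda$,
$$\mathbb E_\pi e^{|y-b|^2/2}=\Big(\int e^{-|y-b|^2/2}\,\mathrm dq\Big)^{-1}=O(e^{|y|^2}).$$
Hence the smooth function $m$ grows at most linearly in $y$, and all posterior moments grow polynomially. The flow exists for all $\lambda$ and has marginals $p_\lambda$ by the continuity equation. These bounds also justify the integrations by parts below.

For a vector field $F(z)$, write $\delta F=\langle z,F\rangle-\operatorname{div}F$. For fixed $b$, the field $U=b-m(b+z)$ has Jacobian $-\Sigma$, so $\xi=\delta U$.

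**Proof of Lemma 2.1.** Let $b'$ be a conditionally independent copy of $b$ given $y$, and let $z'=y-b'$. Then $(b',z')$ has the law of $(b,z)$. By Jensen's inequality, it suffices to bound the subexponential norm of $|b-b'|^2+|\langle z,b-b'\rangle|$. Since $b-b'=z'-z$, this norm is $O(d)$.

For the covering bound, let $c,c'$ be the scaled centers nearest to $b,b'$. They are within $\bar r=re^{\lambda_1}$ of these points. Let $G(z)$ be the maximum of $|\langle z,e\rangle|$ over unit vectors $e$ along differences of centers, or $0$ if there is one center. Then $G^2$ has subexponential norm $O(\log 2N(r))$. Projecting onto $c-c'$ gives $|c-c'|\le G(z)+G(z')+2\bar r$. Finally,
$$\langle z,b-b'\rangle=\langle z,b-c\rangle+\langle z,c-c'\rangle+\langle z',c'-b'\rangle+\langle b'-b,c'-b'\rangle .$$
The first and third terms are mixtures of centered Gaussians with variance at most $\bar r^2$. The other two terms, and $|b-b'|^2$, are bounded by $C(G(z)^2+G(z')^2+\bar r^2)$. ∎

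**Lemma B.1.** $\int_{\lambda_0-1}^{\lambda_1}\mathbb E\,\Theta_\lambda^2\,\mathrm d\lambda\le7TD$.

*Proof.* Put $\mu(\lambda)=\mathbb E|U|^2\le D$. Gaussian integration by parts gives
$$\mathbb E\xi^2=\mu+\mathbb E\|\Sigma\|_F^2,\qquad \mathbb E[\xi|U|^2]=\mathbb E\langle U,\nabla_z|U|^2\rangle=-2\mathbb E\|\Sigma\|_F^2 .$$
Eq. (2) makes these terms integrable, uniformly in $\lambda$. Along the flow, $\frac{\mathrm d}{\mathrm d\lambda}\operatorname{tr}\Sigma=2\operatorname{tr}\Sigma+\mathbb E_\pi[\xi|U|^2]$. Therefore $\mu'=2\mu-2\mathbb E\|\Sigma\|_F^2$, and so $\mathbb E\Theta^2=3\mu-\mu'$. The integral is at most $3(T+1)D+D\le7TD$. ∎

Let $\mathrm{Hel}(\pi,\tilde\pi)$ be the $L^2$ distance between the square roots of the densities. Cauchy–Schwarz gives
$$\Big|\int\psi\,\mathrm d(\pi-\tilde\pi)\Big|\le\mathrm{Hel}\cdot\big(\|\psi\|_{L^2(\pi)}+\|\psi\|_{L^2(\tilde\pi)}\big). \tag{7}$$
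Suppose a vector $b$ has means $m,\tilde m$ and covariances $\Sigma,\tilde\Sigma$ under the two measures. Applying Eq. (7) to $\langle e,b-m\rangle$ for unit $e$ and rearranging gives
$$|m-\tilde m|\le2\,\mathrm{Hel}\cdot\big(\|\Sigma\|_{\rm op}^{1/2}+\|\tilde\Sigma\|_{\rm op}^{1/2}\big)\qquad\text{if }\mathrm{Hel}\le\tfrac12 . \tag{8}$$
For the posteriors of $y$ and $\tilde y$ at the same time,
$$\mathrm{Hel}^2\le\mathrm{KL}(\pi\|\tilde\pi)+\mathrm{KL}(\tilde\pi\|\pi)=\langle m-\tilde m,y-\tilde y\rangle . \tag{9}$$

### B.2 Concentration at Calm Points

**Lemma B.2.** *If $y,\tilde y$ are $H$-calm at $\lambda$ and $\Delta=|y-\tilde y|$, then*
$$|m-\tilde m|\le16\Delta/H,\qquad \mathrm{Hel}(\pi,\tilde\pi)\le4\Delta/\sqrt H .$$

*Proof.* By Eq. (9), it suffices to prove the first bound. Follow both trajectories over $u\in[\lambda-H,\lambda]$. A posterior moves with Hellinger speed $\frac12\|\xi\|_{L^2(\pi)}\le\Theta/2$, so each stays within $1/8$ of its value at $\lambda$. Also, by Eq. (9),
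$$\frac{\mathrm d}{\mathrm du}|y_u-\tilde y_u|^2\ge2\,\mathrm{Hel}(\pi_u,\tilde\pi_u)^2\ge0 . \tag{10}$$

Suppose $\Delta\le\sqrt H/4$. By Eq. (10), $\mathrm{Hel}(\pi_u,\tilde\pi_u)\le1/4$ for some $u$, and hence $\mathrm{Hel}(\pi,\tilde\pi)\le1/2$. Eqs. (8) and (9) give
$$|m-\tilde m|^2\le16\,\mathrm{Hel}^2/H\le16|m-\tilde m|\Delta/H,$$
as required.

Suppose $\Delta>\sqrt H/4$. Applying Eq. (8) to $e^ua$ under $\pi_u$ and $\pi$ gives
$$|m_u-e^{u-\lambda}m|\le\tfrac14\big(\Theta_u^{1/2}+H^{-1/2}\big).$$
Since $\int\Theta_u^{1/2}\,\mathrm du\le\sqrt H/2$, integration yields
$$|y-y_{\lambda-H}-(1-e^{-H})m|\le\sqrt H/2 .$$
The same holds for $\tilde y$, and Eq. (10) gives $|y_{\lambda-H}-\tilde y_{\lambda-H}|\le\Delta$. Subtracting the two estimates, we obtain $\frac H2|m-\tilde m|\le2\Delta+\sqrt H\le6\Delta$. ∎

**Lemma B.3.** *Let $F$ be a $C^1$ vector field and $A$ a Borel set. Suppose $F|_A$ is $\frac12$-Lipschitz and $\|\nabla F\|_F\le\frac12$ on $A$. Then*
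$$\mathbb E_z\big[\mathbf 1_A\,e^{|\delta F|-|F|^2/2}\big]\le3 .$$

*Proof.* The map $z\mapsto z-F(z)$ is injective on $A$. The area formula gives
$$\mathbb E\big[\mathbf 1_Ae^{\langle z,F\rangle-|F|^2/2}\det(I-\nabla F)\big]\le1.$$
On $A$, the series for the logarithm gives $\log\det(I-\nabla F)\ge-\operatorname{div}F-1/4$. Repeat with $-F$ and add the two bounds, using $2e^{1/4}<3$. ∎

**Proof of Theorem 3.1.** The expectation in the theorem is over the joint law of $(b,y)$. We condition on $b$ and apply Lemma B.3 on $A=\{z:b+z\text{ is }H\text{-calm}\}$.

*The term $\xi$.* By Lemma B.2, the field $HU/32$ satisfies the hypotheses of Lemma B.3. Averaging over $b$ and using Cauchy–Schwarz, $H^2\le1/D$ and Eq. (2), we get
$$\mathbb E\big[\mathbf 1_Ae^{H|\xi|/64}\big]\le\sqrt6 . \tag{11}$$

*The term $\omega$.* Let $\mathbb E'$ average over $b'$ drawn from the posterior at $y$, with associated $U'$ and $\xi'$. For each integer $j\ge0$, define
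$$\varphi=\tanh\Big(\tfrac H2|b'-m(y)|^2-\tfrac H2|b'-b|^2+j\Big),\qquad F_j(y)=\mathbb E'[U'\varphi].$$
At calm points, $|F_j|\le\|\Sigma\|_{\rm op}^{1/2}\le H^{-1/2}$. Differentiation gives
$$\nabla F_j=\mathbb E'[\varphi U'U'^\top]-\mathbb E'[\varphi]\,\Sigma-H\,\mathbb E'[(1-\varphi^2)U'U'^\top]\,\Sigma . \tag{12}$$
A symmetric matrix between $-\Sigma$ and $\Sigma$ has Frobenius norm at most $\|\Sigma\|_F$. Thus $\|\nabla F_j\|_F\le3/H$ at calm points.

We next show that $F_j$ is $232/H$-Lipschitz on the calm set. For $\Delta\ge\sqrt H$, this follows from the bound on $|F_j|$. Otherwise, Lemma B.2 gives $\gamma:=|m-\tilde m|\le16H^{-1/2}$, and
$$\|\varphi-\tilde\varphi\|_{L^2(\pi)}\le H\big(H^{-1/2}\gamma+\gamma^2/2\big)\le9\sqrt H\,\gamma .$$
With $U'=b'-m$, we have
$$F_j(y)-F_j(\tilde y)=\int U'(\varphi-\tilde\varphi)\,\mathrm d\pi+\int U'\tilde\varphi\,\mathrm d(\pi-\tilde\pi)+(\tilde m-m)\int\tilde\varphi\,\mathrm d\tilde\pi .$$
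Testing against a unit vector and using Eq. (7), the three terms are at most $9\gamma$, $18H^{-1/2}\mathrm{Hel}$ and $\gamma$. By Lemma B.2, their sum is at most $232\Delta/H$.

Lemma B.3 now applies to $HF_j/500$ and gives
$$\mathbb E\big[\mathbf 1_Ae^{H|\delta F_j|/500}\big]\le5\qquad\text{for every fixed }j. \tag{13}$$

It remains to relate $\delta F_j$ to $\omega$. Since $z=(y-b')+U'-U$, Eq. (12) gives, on $A$,
$$\delta F_j=\mathbb E'\big[(\xi'-\langle U,U'\rangle)\varphi\big]+r,\qquad 0\le r\le H\|\Sigma\|_F^2\le1/H .$$
For $j=\lfloor H|U|^2/2\rfloor$, we have $\varphi=\tanh(H\langle U,U'\rangle-\theta)$ with $\theta\in[0,1)$. The inequalities $x\tanh(x-\theta)\ge|x|-3$ and $\mathbb E'|\xi'|\le1/H$ then imply $H|\delta F_j|\ge H\omega-5$. Summing Eq. (13) with weights $(1+j)^{-2}$ yields
$$\mathbb E\big[\mathbf 1_A\,e^{H\omega/500}(1+|U|^2)^{-2}\big]\le C .$$
By Cauchy–Schwarz and Eq. (2), $\mathbb E[\mathbf 1_Ae^{H\omega/1000}]\le CD$. Hölder's inequality, together with Eqs. (2) and (11), completes the proof. ∎

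### B.3 Analytic Continuation

**Proof of Theorem 3.2.** Jensen's inequality gives $\mathbb E_\pi|U|^2\le3000DL$, which implies Eq. (4). For $v\in\mathcal K$,
$$|U^\top v|\le\omega+|U|/\sqrt D\le(W+1)/H .$$
Using $H^2\le1/D$, we obtain on the stated domain
$$|\Psi|\le3(\rho/H)(W+1)=3\cdot10^{-6}(W+1)/L .$$
Both integrals in Eq. (3) are therefore holomorphic by domination. Jensen's inequality gives $\mathbb E_\pi e^{|\Psi|}\le3/2$, so $|\mathbb E_\pi e^\Psi|\ge1/2$.

Split the numerator at $W=12000L$. Below this level, $|e^\Psi|\le3/2$. The remaining part has Euclidean norm at most
$$C\sqrt D\;\mathbb E_\pi\big[e^{W/6000}\mathbf 1\{W>12000L\}\big]\le C\sqrt D\,e^{-L}\le D^{-1/2}.$$
Hence the numerator lies in $\frac32\mathcal K$, and $\|f\|_\pi\le3$. ∎

### B.4 Accuracy and Convergence

#### B.4.1 Local

**Proof of Theorem 3.3.** By Cauchy's estimate, $g$ is $1$-Lipschitz on $\|u\|\le2$. Picard iteration gives a holomorphic solution on $|t|<1$ with $\|u'\|\le1$. For $j\ge1$, put $\kappa_j=\|\hat u_j-u(t_j)\|/t_j^{j+1}$. We prove $\kappa_j\le2^j$ by induction, which also keeps $\|\hat u_j\|\le1$.

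For $l\ge1$ we have $t_l=t_{l+1}^2$ and $t_l/t_{l+1}\le1/8$. Thus, for $1\le i<j$,
$$\prod_{l<j,\ l\ne i}|t_i-t_l|\ge\big(1-\tfrac27\big)\,t_i^{\,i}\,t_{i+1}\cdots t_{j-1}\ge\frac{t_i^{\,i+1}}{2t_j^2}.$$
Suppose $|t|\le1/3$ and $|t-t_i|\le r$ for all $i<j$. The interpolation remainder, Cauchy's estimate and the Lagrange formula give
$$\|\Pi_j(t)-u'(t)\|\le(3r/2)^j+2t_j^2r^{j-1}\sum_{1\le i<j}\kappa_i . \tag{14}$$
Integrating over $[0,t_j]$ with $r=t_j$ yields
$$\kappa_j\le(3/2)^j+\tfrac14\sum_{1\le i<j}\kappa_i\le2^j .$$

For $j=n$ and $r\ge1/8$, the right side of Eq. (14) is at most $2(2r)^n$. Taking $r=1/2$ proves the first bound in Eq. (5). Taking $r=1/8$ gives $\|P'-u'\|\le2\cdot4^{-n}$ on $[0,1/8]$. Integration and the Lipschitz bound then prove the second. ∎

#### B.4.2 Global

**Proof of Theorem 3.4.** The cells of depth at most $J$ and their pieces form a deterministic family. Its size and the inverse lengths of its members are bounded by fixed polynomials in $L$ and $TD/\beta$. We choose $C_0$ so that every such polynomial used below is at most $e^{L/4}$.

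**Step 1: the good event.** To a cell $I$ of depth $j$ and length $h$, assign $H=C_1Lh\le2^{-j}/B$. By Markov's inequality, the probability that $y_\lambda$ is not $H$-calm is at most
$$H^2\,\mathbb E\Theta_\lambda^2+16H\int_{\lambda-H}^\lambda\mathbb E\Theta_u^2\,\mathrm du .$$
By Lemma B.1, the integral of this bound over $[\lambda_0,\lambda_1]$ is at most $120H^2TD$. Choose a deterministic $\lambda_I\in I$ at which the bound is at most its average over $I$. Call $I$ *rough* if $y_{\lambda_I}$ is not $H$-calm. The expected number of rough cells at depth $j$ is at most
$$120H^2TD/h\le120\,\beta\,2^{-j}N_0 .$$

Each of the following events fails with probability at most $\beta/10$.

- (a) There are at most $2400N_0$ rough cells.
- (b) No cell of depth $J$ is rough.
- (c) $\int_{\lambda_0}^{\lambda_1}\Theta\,\mathrm d\lambda\le9TB$.
- (d) $\mathbb E_\pi e^{W/3000}\le e^L$ at $\lambda_I$ for every cell that is not rough.
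- (e) $\mathbb E_\pi e^{W_0}\le e^L$ at the left endpoint of every piece, where $W_0=(|U|^2+|\langle y-b,U\rangle|)/D$.
- (f) On each piece of each accepted cell, $|\mathcal R|\le2^{1-n}$ on at least half of its $\tau$-length.

Events (a)–(e) refer to the exact trajectory. Events (a) and (b) follow from the count above, and (c) follows from Lemma B.1 and Cauchy–Schwarz. Events (d) and (e) follow from Theorem 3.1 and Eq. (2), by Markov's inequality and a union bound. For (f), condition on the polynomial. A piece violating the property passes its $L$ checks with probability at most $2^{-L}$, and a union bound applies. From now on, assume all six events.

**Step 2: accepted cells are accurate.** Let $\vartheta=100V2^{-n/5}$. We prove by induction over the accepted pieces that
$$|\mathcal R|\le\vartheta,\qquad|Y-y_\lambda|\le\tfrac12\varepsilon e^{-L}. \tag{15}$$
At the left endpoint of a piece, we may assume $|Y-y_\lambda|\le e^{-L}/2$ and $|\mathcal R|\le1$. For the first piece of a cell, the latter holds because $Y'(\tau_-)$ is the evaluated predictor.

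Use Eq. (3) based at the exact trajectory at this endpoint. Replacing $\xi$ by $\langle y-b,U\rangle$ does not change $f$. On the domain
$$|s|<1/(10LD),\qquad|v|<1/(10V), \tag{16}$$
we then have $|\Psi|\le(2W_0+1)/(10L)$. Event (e) gives $\mathbb E_\pi e^{2|\Psi|}<2$ and $\mathbb E_\pi|U|^2\le DL$. So $f$ is holomorphic there, with $|f|\le2\sqrt{2DL}\le V$.

The piece is $0\le s\le\bar s$, where $\bar s\le2\min\{h/100,\,10^{-4}V^{-2}\}$. The complex disc $|s|\le8\bar s$ lies inside $|t|\le1/4$. Put $v(s)=Y-y-sm$. We have $|v'(0)|\le1+V$, and the coefficient check gives $|v'(s)-v'(0)|\le4V$ on this disc. Hence $|v'|\le6V$ and $|v|\le1/(50V)$ there. It follows that $\mathcal R=(1+s)(v'-f(s,v))$ is holomorphic on the disc and bounded by $14V$.

Let $k=\lfloor n/5\rfloor$. By (f), we can greedily choose $k$ points of $[0,\bar s]$, separated by at least $\bar s/(2k)$, at which $|\mathcal R|\le2^{1-n}$. Their Lebesgue constant on $[0,\bar s]$ is at most
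$$\sum_{i=0}^{k-1}\frac{(2k)^{k-1}}{i!\,(k-1-i)!}\le(4e)^k .$$
Interpolating at these points and applying Cauchy's estimate gives, on the whole piece,
$$|\mathcal R|\le(4e)^k2^{1-n}+14V\,7^{-k}\le\vartheta .$$

The exact trajectory also satisfies $|v|\le V\bar s\le1/(50V)$ on the piece. By Cauchy's estimate on the domain (16), the second $v$-derivatives of $f$ between the two curves are at most $CV^3$. As long as $E=|Y-y_\lambda|\le e^{-L}$, we therefore have
$$\frac{\mathrm dE}{\mathrm d\lambda}\le\|\Sigma\|_{\rm op}E+CV^3E^2+\vartheta\le(\Theta+1)E+\vartheta .$$
The accepted polynomials join continuously. Grönwall's inequality from $\lambda_0$, event (c) and the choice of $n$ give $E\le T\vartheta e^{10TB}\le\frac12\varepsilon e^{-L}$. By continuity, Eq. (15) holds throughout the piece.

**Step 3: only rough cells are rejected.** Suppose the solver reaches a cell $I$ that is not rough. By (d), Theorem 3.2 applies at $\lambda_I$ with $\rho=200h$.

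Use the coordinates of Eq. (3) based there. The cell variable satisfies $s=s_-+wt$, with $|s_-|\le h$ and $0<w\le9h$. By Theorem 3.2 and Eq. (15), the current state $v_-$ satisfies
$$\|v_-\|_\pi\le3h+\sqrt D\,e^{-L}\le4h .$$
Consequently,
$$g(t,u)=\tfrac13f(s_-+wt,\ v_-+3wu)$$
defines a standard problem in the norm $\|\cdot\|_\pi$.

Interpolation is linear and reproduces constants, so the local approximation commutes with this change of variables. By Theorem 3.3, $e^{\lambda_I}Y'=m+3P'(t)$ for an $n$-accurate $P$. Eqs. (4) and (5) and Cauchy's estimate give
$$\sum_{j\ge1}4^{-j}|c_j|\le C\sqrt{DL}\le V,\qquad|\mathcal R|\le C\sqrt{DL}\,4^{-n}\le2^{-n-1}.$$
Both checks pass.

**Step 4: counting evaluations.** By (a), (b) and Step 3, the solver visits $O(N_0)$ cells and never exceeds depth $J$. The local approximations cost $O(N_0n)$. Cells of the same depth are disjoint, so the checks cost
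$$O\big(LN_0+L(J+1)TV^2\big)=O(LN_0+L^4TD).$$
Since $L=O(TB)$, the total is within Eq. (6) for large enough $C$. The solver therefore reaches $\lambda_1$, and Eq. (15) gives the claim. ∎

### B.5 Inexact Evaluations

**Proof of Theorem 3.5.** Let $\eta=C_3^{-n}$ for a large absolute constant $C_3$. We construct an $n$-accurate polynomial for a standard problem from $O(n\log n)$ evaluations, each with error at most $\eta^4$.

*Estimating coefficients.* Let $k\le n$, and let $G$ be holomorphic and bounded by $2$ on $|t|<1/2$. Put $r=\eta^{1/k}\le1/8$. Interpolate values of $G$, with errors at most $2\eta^3$, at the nodes $lr/(3k)$ for $0\le l<3k$. Each Taylor coefficient of degree $j<2k$ is recovered with error at most
$$C^k(r^k+\eta^3r^{-2k})=2C^k\eta . \tag{17}$$
For the first term, Hermite's formula writes the remainder as the node polynomial times a series. In degrees below $2k$, their coefficients are at most $8^kr^k$ and $C^k$, respectively. For the second term, the degree-$j$ coefficients of the Lagrange basis have absolute sum at most $(4e)^{3k}r^{-j}$.

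*The local step.* We compute coefficients $u_1,\dots,u_n$, and write $P_i=\sum_{j\le i}u_jt^j$. Let $u_1$ be the returned value of $g(0,0)$. For $i=1,\dots,n-1$, let $k_i$ be the largest power of two dividing $i$. If $i=k_i$, set $G_i=g(t,P_i)$. Otherwise, set
$$Q_i=t^{k_i-i}(P_i-P_{i-k_i}),\qquad G_i=\frac{g(t,P_{i-k_i}+\eta Q_i)-g(t,P_{i-k_i})}{\eta}.$$
Estimate the coefficients of $G_i$ as above with $k=k_i$, and call the estimates $\hat G_{i,j}$. Then set
$$(i+1)u_{i+1}=\sum_{l:\ l\le i<l+k_l}\hat G_{l,\ i-l+k_l}.$$
The total cost is at most $1+6\sum_{i<n}k_i=O(n\log n)$.

*Accuracy.* We show by induction that $j\|u_j\|\le2$ and
$$(i+1)u_{i+1}=[t^i]\,g(t,P_i)+d_i,\qquad\|d_i\|\le4^{-n}/n. \tag{18}$$
The case $i=0$ is immediate. The coefficient bound keeps every available $P_l$ and $Q_l$ below $2$ in norm on $|t|<1/2$. By Cauchy's estimate, each $G_l$ is bounded by $2$ there. When $l\ne k_l$, it is also within $2\eta$ of $\partial_ug(t,P_{l-k_l})Q_l$.

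The indices $l$ in the sum are obtained from $i$ by repeatedly deleting its lowest nonzero binary digit, ending at a power of two. Thus $g(t,P_i)$ telescopes along these indices. If $l\ne k_l$, then $l\ge3k_l$ and
$$g(t,P_l)-g(t,P_{l-k_l})=t^{l-k_l}\,\partial_ug(t,P_{l-k_l})Q_l+O(t^{2(l-k_l)}).$$
The remainder does not affect degree $i$, because $2(l-k_l)\ge l+k_l>i$. Eq. (17) therefore gives $\|d_i\|\le C^n\eta$, which proves Eq. (18) for large $C_3$.

By Eq. (18), $P_{i+1}$ is the Taylor polynomial of the solution of $u'=g(t,u)+\sum_{j\le i}d_jt^j$ with $u(0)=0$. This solution is holomorphic on the unit disc with $\|u'\|\le2$. Cauchy's estimate gives $(i+1)\|u_{i+1}\|\le2$ and closes the induction.

It follows that $\|P_n'\|\le3$ on $|t|\le1/3$. On $[0,1/8]$, the defect is at most $\sum_i\|d_i\|+\sum_{j\ge n}4^{-j}\le3\cdot4^{-n}$. Hence $P_n$ is $n$-accurate.

*The global solver.* This local step also commutes with the change of variables in Step 3. Indeed, a constant drift changes only $u_1$, which occurs in no $Q_i$, and only coefficients of positive degree are used. By Eq. (4), errors of size $2^{-C_2n}$ in $m$ become errors at most $\eta^4$ in $g$ when $C_2$ is large. They change each measured defect, and the defect at $\tau_-$, by at most $2^{-n-1}$. Steps 1–3 allow this margin, and Step 4 gains a factor $O(\log n)$. ∎
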